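# Exploiting Opponents under Utility Constraints: A Regret Lower Bound for Every One-Move Game Form

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that repeatedly plays a known sequential game against a fixed human, and observes the human's sequence of moves, can learn to exploit the human while keeping his/her expected utility between two thresholds. Known regret bounds for this task grow with the size of the game. We ask what the right dependence on the game is.

To every game form (a game without its payoffs) we attach a *capacity* $\kappa$. Suppose that a known strategy meets both thresholds with margin $\gamma$. We give an algorithm that meets them in all $T$ rounds with probability $1-\delta$ and has expected regret $O(\kappa\sqrt{HT\ln(N/\delta)}/\gamma)$, plus a game-dependent term logarithmic in $T$. Here $N$ counts the nodes and $H$ bounds the human's moves per play.

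Our main result is a converse for *every one-move form*, that is, every form in which the agent moves once, before the human, and always has two ways of ending the game. For $\delta\le cN^{-5}$, with $c$ an absolute constant, and every large $T$, some payoffs force regret $\Omega(\kappa\sqrt T/(\gamma H\ln^{5/2}N))$. We also show that Kuhn poker has bounded capacity for all deck sizes, and that certifying strategies through per-infoset confidence intervals can lose a polynomial factor.

## 1 Introduction

An artificial player that always wins soon loses its human opponents. Bernasconi-de-Luca *et al.* [2021] model this concern by requiring the human's expected utility to lie in an interval $[\alpha,\beta]$ in each repetition of a game. Their algorithm, COX-UCB, builds confidence intervals at the human's information sets and plays only strategies that these intervals certify. Its regret bound is $\sqrt{T\ln T}$ times a constant that sums inverse chance probabilities over all the leaves.

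In this paper, we study how far that constant can be improved. Size alone is a poor guide, because the human has imperfect information. The human must behave identically in situations that he/she cannot distinguish, so data gathered while the agent holds one card also describe what would happen if it held another. The gain depends on how the private information of the two players is correlated. We therefore seek an answer for each information structure separately.

**Original contributions.** We measure the sharing of data by one number, the capacity $\kappa$ of the game form.

- For every form, given a known strategy with safety margin $\gamma$, we attain regret of order $\kappa\sqrt{HT\ln(N/\delta)}/\gamma$, up to an additive term logarithmic in $T$ (Theorem 1). The benchmark is the best strategy that is truly safe. COX-UCB is instead compared with the best strategy certified so far.
- For every one-move form, this is optimal up to a factor $O(H^{3/2}\ln^3N)$ when $\delta$ is a small multiple of $N^{-5}$ (Theorem 2). The lower bound is for large $T$ and worst-case payoffs. It allows arbitrary private types, arbitrary noisy observation of the agent's move, and an arbitrary subsequent tree for the human. One example is a serious game in which a teacher selects a task that the human then attempts.
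- Kuhn poker with $n$ cards has $\kappa\le11$, whereas the COX-UCB bound grows at least linearly in $n$. Conversely, cards with vanishing mutual information can yield polynomial capacity (Proposition 1).
- On a form with $n$ infosets and $\kappa=1$, every algorithm based on per-infoset intervals has regret $\Omega(\sqrt{nT}/\gamma)$ once $T\ge n/\gamma^2$ (Proposition 2). Hence no retuning of the intervals of COX-UCB can reach our bound.

**Related works.** Bernasconi *et al.* [2022] show that hard constraints in tree-form problems can force linear regret, and that a known strictly safe strategy removes this obstacle. Pacchiano *et al.* [2024] and Genalti *et al.* [2025] prove margin-dependent lower bounds on specific bandit instances. Without constraints, Fiegel *et al.* [2023] give nearly optimal rates in terms of the size of the agent's tree. These results do not exploit the opponent's infosets. Li and Huang [2026] and Guo [2026] study exploitation under a different requirement, a floor on the agent's worst-case payoff.

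The closest antecedents of $\kappa$ come from unconstrained bandits. Eldowa *et al.* [2024] bound the regret under mediator feedback by a $\chi^2$-capacity, with nearly matching lower bounds for three families of policy sets. Lattimore *et al.* [2016] use a related design quantity in causal bandits. In the cross-learning lower bound of Balseiro *et al.* [2019], each context contributes the inverse square root of its observation rate. Our definition combines these two patterns. The new difficulty in our lower bound is that all the contexts depend on the same unknown parameters, through an arbitrary prescribed structure.

Our algorithm borrows elimination with experimental design [Lattimore and Szepesvári, 2020], its combination with robust means [Camilleri *et al.*, 2021], and the customary mixing with a safe strategy.

## 2 Preliminaries

**Game forms.** A *game form* $\Gamma$ is a finite two-player extensive-form game with perfect recall and positive chance probabilities, whose payoffs are left unspecified. Player $i$ is the agent and player $j$ is the human. The human has at least one infoset, and each of them has at least two actions. The tree has $N\ge3$ nodes, and the human moves at most $H$ times along any path.

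**The sequence form.** We use the sequence form [von Stengel, 1996]. The sets of sequences are $\Sigma_i,\Sigma_j$, and the strategy polytopes are $\mathcal X,\mathcal Y$. We write $\sigma$ for the agent's sequences and $\tau$ for the human's. A node $h$ determines sequences $\sigma_i(h),\sigma_j(h)$ and a product $p_c(h)$ of chance probabilities.

Let $M[\sigma,\tau]$ be the sum of $p_c(z)$ over the leaves $z$ with sequences $(\sigma,\tau)$. Then $x^\top My=1$ for all $x\in\mathcal X$ and $y\in\mathcal Y$. Payoffs lie in $[-1,1]$, so the utility matrices $U_i,U_j$ are bounded by $M$ entrywise in absolute value. If the last action of $\tau\ne\varnothing$ is taken at infoset $J$, put
$$\rho(\tau,x):=\sum_{h\in J}x[\sigma_i(h)]\,p_c(h).$$
The human's realized sequence has $\tau$ as a prefix with probability $y[\tau]\rho(\tau,x)$. Comparing this with the probability that it equals $\tau$ gives
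$$\sum_\sigma x[\sigma]M[\sigma,\tau]\le\rho(\tau,x)\le1.\tag{1}$$

**Additional notation.** The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $[a]_+:=\max\{a,0\}$. For a standard normal $Z$, let $F$ be its distribution function, $\bar F:=1-F$, and $\psi(a):=\mathbb E[Z-a]_+$.

## 3 Regret and capacity under utility constraints

The human plays an unknown $y^*\in\mathcal Y$ in each of $T$ rounds. The agent knows the game and $T$. In round $t$, it plays $x^t\in\mathcal X$ and observes the human's realized sequence.

Write $u(x):=x^\top U_iy^*$ and $v(x):=x^\top U_jy^*$. A strategy is *safe* if $\alpha\le v(x)\le\beta$. Let $\mathrm{OPT}$ be the largest $u(x)$ over safe strategies. The regret is
$$R^T:=\sum_{t=1}^T[\mathrm{OPT}-u(x^t)]_+,$$
so that unsafe rounds earn no credit. An algorithm is *$\delta$-safe* if, for every $y^*$ and $t$, the strategy $x^t$ is safe with probability at least $1-\delta$.

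**Definition 1** (Minimax regret). *An* instance with margin $\gamma\in(0,1]$ *consists of payoffs, thresholds, and a known strategy $x^\circ$ with $\alpha+\gamma\le(x^\circ)^\top U_jy\le\beta-\gamma$ for all $y\in\mathcal Y$. We set*
$$\mathfrak R_T(\Gamma,\gamma,\delta):=\sup_{\text{instances}}\ \inf_{\delta\text{-safe algorithms}}\ \sup_{y^*}\ \mathbb E R^T.$$

**Definition 2** (Capacity). *With the convention $0/0=0$, let*
$$V_\sigma(x,y):=\sum_{\tau\ne\varnothing}\frac{y[\tau]M[\sigma,\tau]^2}{\rho(\tau,x)},\qquad \Phi(x,y):=\sum_{\sigma:\,x[\sigma]>0}x[\sigma]\sqrt{V_\sigma(x,y)}.$$
*The* capacity *of $\Gamma$ is $\kappa:=\sup_{x\in\mathcal X,\,y\in\mathcal Y}\Phi(x,y)$.*

The quantity $V_\sigma$ controls the variance with which one play of $x$ measures the payoff of $\sigma$. Its denominator counts every route to the human's infoset, including routes that avoid $\sigma$. The capacity is positive, and it is finite by Proposition 1.

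**Overview of our results.** Section 4 shows that the capacity bounds the regret in every form. Section 5 proves the converse for one-move forms. Section 6 evaluates the capacity on concrete games. The proofs are in Appendices A, B and C.

## 4 How to attain the capacity

Let $x^u,y^u$ be the strategies that randomize uniformly at every infoset, and put $x^s:=(1-\gamma/4)x^\circ+(\gamma/4)x^u$. This strategy has positive entries and is safe with margin $\gamma/2$.

### 4.1 Estimating the payoffs of the agent's sequences

We place confidence intervals on the coordinates of $U_iy^*$ and $U_jy^*$, instead of those of $y^*$. Errors made at different infosets can then cancel.

**Lemma 1.** *Let $q\in\mathcal X$ have positive entries, and let $\bar y\in\mathcal Y$ satisfy $y^*\le2\bar y$. From $n$ plays of $q$ one can compute linear functions $\hat u,\hat v$ such that, with probability at least $1-\delta'$, every $x\in\mathcal X$ satisfies*
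$$\max\{|\hat u(x)-u(x)|,\,|\hat v(x)-v(x)|\}\le C\sqrt{\frac{H\ln(4N/\delta')}{n}}\ \sum_\sigma x[\sigma]\sqrt{V_\sigma(q,\bar y)}.$$

Any convex set of candidate strategies can be explored almost from within.

**Lemma 2.** *Let $\mathcal K\subseteq\mathcal X$ be nonempty, convex and compact. Let $\bar y\in\mathcal Y$ and $\lambda\in(0,1/2]$. There is $p\in\mathcal K$ such that $q:=(1-\lambda)p+\lambda x^s$ satisfies $\sum_\sigma x[\sigma]\sqrt{V_\sigma(q,\bar y)}\le2\kappa$ for all $x\in\mathcal K$.*

### 4.2 Discarding strategies

Given estimates $\hat u,\hat v$, let $\mathcal K':=\{x\in\mathcal K:\alpha-e\le\hat v(x)\le\beta+e\}$ and
$$\mathrm{Prune}(\mathcal K,e):=\{x\in\mathcal K':\hat u(x)\ge\max_{\mathcal K'}\hat u-6e/\gamma\}.$$
If $\mathcal K'$ is empty, Prune returns $\mathcal K$.

**Lemma 3.** *Suppose that $\mathcal K$ contains an optimal safe strategy $x^*$ and that $\hat u,\hat v$ have error at most $e\le\gamma/8$ on $\mathcal K$. Then $\mathrm{Prune}(\mathcal K,e)$ contains $x^*$, and its elements satisfy $\alpha-2e\le v(x)\le\beta+2e$ and $u(x)\ge\mathrm{OPT}-8e/\gamma$.*

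Let $e_k:=2^{-k}\gamma/8$. The phase lengths $n_k$ are specified in Appendix A.

**Algorithm 1**

1. Play $x^s$ for $n_0$ rounds, compute $\bar y,\hat u,\hat v$, and set $\mathcal K_1:=\mathrm{Prune}(\mathcal X,e_0)$.
2. For $k=1,2,\dots$, until $T$ rounds have been played:
   - Obtain $q_k$ from Lemma 2, applied to $\mathcal K_k$, $\bar y$ and $\lambda=2^{-k}$.
   - Play $q_k$ for $n_k$ rounds and compute new estimates by Lemma 1.
   - Set $\mathcal K_{k+1}:=\mathrm{Prune}(\mathcal K_k,e_k)$.

**Theorem 1.** *Take any form, any instance with margin $\gamma$, and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 is safe in all $T$ rounds. Moreover,*
$$\mathbb ER^T\le C\,\frac{\kappa}{\gamma}\sqrt{HT\ln(N/\delta)}+A\ln(2T/\delta),$$
*where $A$ depends only on $\Gamma$ and $\gamma$.*

The proof uses the margin of $x^\circ$ only against the true $y^*$.

## 5 How to build a hard opponent

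**Definition 3** (One-move form). *A form is* one-move *if, on every path, the agent moves exactly once and before any move of the human, and each of the agent's infosets has two actions,* pass *and* concede, *that end the game immediately.*

We call the agent's other actions *signals*. For a signal $\sigma$, let $x^\sigma$ be the strategy that plays $\sigma$ at its infoset and passes elsewhere. Fix $\tilde x,\tilde y$ with $\Phi(\tilde x,\tilde y)\ge\kappa/2$, and define
$$w_\sigma(\tau):=\tilde y[\tau]M[\sigma,\tau],\qquad r_\sigma(\tau):=\tilde y[\tau]\rho(\tau,x^\sigma),\qquad r(\tau):=\sum_{\sigma\text{ signal}}\tilde x[\sigma]r_\sigma(\tau).$$
Note that $r(\tau)=\tilde y[\tau]\rho(\tau,\tilde x)$.

**The case of disjoint infosets.** If each signal leads to its own infoset of the human, one can hide a good signal independently for each type of the agent, as in the usual bandit lower bound. In general this is impossible, since one coordinate of $y^*$ affects many types and signals at once.

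We instead perturb many coordinates by Gaussian noise and charge a known fee for each signal, so that a signal is profitable only on a rare event. Two things could go wrong. The rare events could coincide, or some cheap signal could reveal them all. The next lemma excludes both.

### 5.1 Selecting the signals

**Lemma 4.** *Let $\Gamma$ be a one-move form and $\ell\ge1$. One can choose:*

- *a length $h\le H$ and one* reserve *action at each infoset of the human;*
- *a set $\mathcal T$ of the human's sequences of length $h$, each with $r(\tau)>0$ and not ending in a reserve action;*
- *a set $S$ of signals, with weights $\lambda_\sigma$ and vectors $b_\sigma\in\mathbb R^{\mathcal T}$ of Euclidean norms $d_\sigma>0$,*

*so that the following properties hold.*

1. *$b_\sigma(\tau)=s_\sigma(\tau)w_\sigma(\tau)/\sqrt{r(\tau)}$, with $s_\sigma(\tau)\in\{-1,0,1\}$.*
2. *$\lambda_\sigma\ge1/(16N^2)$, and the weights at each infoset of the agent sum to at most $1$.*
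3. *$|\langle b_\sigma,b_{\sigma'}\rangle|\le d_\sigma d_{\sigma'}/\ell^2$ for distinct $\sigma,\sigma'\in S$ at the same infoset.*
4. *$\pi_\sigma\le2d_\sigma$ for $\sigma\in S$, where for any signal $\sigma$ we define*
$$\pi_\sigma:=\sum_{\tau\in\mathcal T}\frac{r_\sigma(\tau)}{r(\tau)}\sum_{\sigma'\in S}\frac{\lambda_{\sigma'}b_{\sigma'}(\tau)^2}{d_{\sigma'}}.$$
5. *$D:=\sum_{\sigma\in S}\lambda_\sigma d_\sigma\ge c\,\kappa/(H\ell^2\sqrt{\ln N})$.*

The number $\pi_\sigma$ measures what playing $\sigma$ teaches about all the signals in $S$. Property 4 ensures that the fee for $\sigma$ covers this information.

### 5.2 Perturbing the human's strategy

Let $\eta\le\bar F(2)$ be a small absolute constant, and apply Lemma 4 with $\ell:=\sqrt{2\ln(16N^2/\eta)}$. Define $a_\sigma$ by $\bar F(a_\sigma)=\eta\lambda_\sigma$, so that $2\le a_\sigma\le\ell$. Before the first round, draw independent standard normals $Z_\tau$ for $\tau\in\mathcal T$, and set
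$$\varepsilon:=\frac1{\ell\sqrt T},\qquad\theta_\tau:=\frac{\varepsilon Z_\tau}{\sqrt{r(\tau)}},\qquad Y_\sigma:=\frac{\langle b_\sigma,Z\rangle}{d_\sigma}.$$

The human follows $\tilde y$ with one change. Suppose that $\tilde y$ draws an action completing some $\tau\in\mathcal T$, in which case we say that $\tau$ is *sampled*. The human keeps the action if $\theta_\tau+\xi>0$, where $\xi$ is a fresh standard normal, and plays the reserve action otherwise. For each $Z$ this is a fixed strategy, with $y^*[\tau]=\tilde y[\tau]F(\theta_\tau)$ on $\mathcal T$.

Define
$$f(x):=\sum_{\sigma\in S}x[\sigma]d_\sigma(Y_\sigma-a_\sigma),\qquad f^*:=\max_{\mathcal X}f,\qquad G:=\sum_{\sigma\in S}d_\sigma\psi(a_\sigma).$$
In the next lemma, expectations include the draw of $Z$.

**Lemma 5.** *Let $\eta$ be a sufficiently small absolute constant. Take any algorithm whose average strategy $\bar x:=\frac1T\sum_t\mathbb Ex^t$ satisfies $\sum_{\sigma\notin S}\bar x[\sigma]\pi_\sigma\le G$, the sum being over signals. Then*
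$$\Delta:=\frac1T\sum_t\mathbb E[f^*-f(x^t)]\ge cD/\ell.$$

It remains to encode $f$ in the human's payoffs. A shortfall in $f$ must then be repaid by conceding, at an exchange rate of about $1/\gamma$.

**Theorem 2.** *Let $\Gamma$ be any one-move form, $\gamma\in(0,1]$, and $\delta\le cN^{-5}$. For every $T\ge T_0(\Gamma,\gamma)$, there is an instance with margin $\gamma$ on which every $\delta$-safe algorithm satisfies*
$$\sup_{y^*}\mathbb ER^T\ge\frac{c\,\kappa\sqrt T}{\gamma H\ln^{5/2}N}.$$
*The bound with $\gamma=1$ also holds, for all algorithms, on an instance in which every strategy is safe.*

In the second instance, every strategy is certified from the start. Thus that bound also applies to the regret as defined by Bernasconi-de-Luca *et al.* [2021]. Theorems 1 and 2 together give the following.

**Corollary 1.** *For every one-move form, $\gamma\in(0,1]$, and $0<\delta\le cN^{-5}$,*
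$$\frac{c}{H\ln^{5/2}N}\cdot\frac\kappa\gamma\ \le\ \liminf_{T\to\infty}\frac{\mathfrak R_T}{\sqrt T}\ \le\ \limsup_{T\to\infty}\frac{\mathfrak R_T}{\sqrt T}\ \le\ C\sqrt{H\ln(N/\delta)}\cdot\frac\kappa\gamma.$$

## 6 Evaluation on concrete games

### 6.1 Card games

In a *card game*, each player is dealt one private card and all later moves are public. The public tree, including its chance probabilities, does not depend on the cards.

In the *leaky game*, the agent's card is uniform among $n$ values. The human's card is a copy of it with probability $\nu\le1/2$, and an independent uniform card otherwise. The agent passes, concedes, or makes one of $B$ public bets, to which the human replies once.

**Proposition 1.**

- *(a) Every form has $\kappa^2\le\min\{|\Sigma_i|,|\Sigma_j|\}$.*
- *(b) A card game with $B$ public leaves has $\kappa\le\sqrt B$ if the cards are independent. It has $\kappa\le2.2B$ if they are drawn uniformly without replacement from one deck of distinct cards.*
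- *(c) The leaky game has $B(1+\nu^2(n-1))\le\kappa^2\le2B(1+\nu^2(n-1))$.*

Kuhn poker has five public leaves, so $\kappa\le11$. The leading term of Theorem 1 then depends on the deck size $n$ only through $\sqrt{\ln n}$. In the COX-UCB bound, each of the $5n(n-1)$ leaves contributes at least $n$, while $\|U_i\|_\infty=\Omega(n^{-2})$, so the constant is $\Omega(n)$.

In the leaky game with $\nu=n^{-1/4}$, the mutual information between the cards is at most $\nu\ln n\to0$. Nevertheless $\kappa\asymp\sqrt B\,n^{1/4}$, and Theorem 2 shows that this cost is unavoidable up to logarithms.

### 6.2 Per-infoset confidence intervals

In the form $\Gamma_n$, the agent chooses among pass, concede and *play*. After play, chance selects one of $n$ infosets uniformly, where the human chooses $+1$ or $-1$. Here $\Phi(x,y)=\sqrt{x[\text{play}]}$, so $\kappa=1$.

Let $\theta_J$ be the mean of the human's choice at $J$. Call an algorithm *interval-based* if it does the following in each round:

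- It holds intervals in $[-1,1]$ that, for every $y^*$, jointly contain the $\theta_J$ with probability at least $3/4$.
- It plays a strategy that is safe against their whole product.

Playing in the utility-constrained set of COX-UCB, with $\delta\le1/4$, is of this kind.

**Proposition 2.** *For each $\gamma\in(0,1]$, there is an instance on $\Gamma_n$ with margin $\gamma$ on which every interval-based algorithm has $\sup_{y^*}\mathbb ER^T\ge\sqrt{nT}/(32\gamma)$ whenever $T\ge n/\gamma^2$.*

On the same instance, the leading term of Theorem 1 is $O(\sqrt{T\ln(n/\delta)}/\gamma)$.

## 7 Conclusions and future directions

For each one-move form and small $\delta$, we have identified the coefficient of $\sqrt T$ in the minimax regret as $\kappa/\gamma$, up to factors in $H$ and logarithms. The upper bound holds for all forms.

We do not know whether $\kappa$ remains tight when the agent moves twice. In that case, estimating the value of a subtree might be much cheaper than learning to play it. Our hard payoffs depend on $T$, and particular payoffs may be easier. We also make no claim about the running time of Algorithm 1.

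# Appendix

Appendix A proves the upper bound, Appendix B the lower bound, and Appendix C the statements about concrete games.

## A Proofs omitted from Section 4

**Proof of Lemma 1.** We use the following fact. From $n$ independent copies of a random variable $W$, one can estimate $\mathbb EW$ within $C\sqrt{\mathbb E[W^2]\ln(2/\delta'')/n}$ with probability at least $1-\delta''$. The median of $\lceil8\ln(1/\delta'')\rceil$ block means achieves this [Lugosi and Mendelson, 2019, Theorem 2]. If there are fewer samples than blocks, the estimate $0$ does.

For $U\in\{U_i,U_j\}$ and $\sigma\in\Sigma_i$, let $W$ be the sum of $U[\sigma,\tau]/\rho(\tau,q)$ over the nonempty prefixes $\tau$ of the observed sequence. Then $\mathbb EW=(Uy^*)[\sigma]-U[\sigma,\varnothing]$. The sum has at most $H$ terms, so Cauchy–Schwarz gives
$$\mathbb EW^2\le HV_\sigma(q,y^*)\le2HV_\sigma(q,\bar y).$$
Apply the fact with $\delta''=\delta'/(2N)$ to each of these at most $2N$ variables, and sum the errors with weights $x[\sigma]$. ∎

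**Proof of Lemma 2.** Write $q(p):=(1-\lambda)p+\lambda x^s$. Since $x^s$ has positive entries, $V_\sigma(q(p),\bar y)$ is continuous in $p$. Hence the correspondence
$$p\mapsto\arg\max_{x\in\mathcal K}\sum_\sigma x[\sigma]\sqrt{V_\sigma(q(p),\bar y)}$$
has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $p$. Since $p\le2q(p)$ entrywise, the maximum at this point is at most $2\Phi(q(p),\bar y)\le2\kappa$. ∎

**Proof of Lemma 3.** Clearly $x^*\in\mathcal K'$, and every $x\in\mathcal K'$ has $v(x)\in[\alpha-2e,\beta+2e]$. Mixing such an $x$ with weight $2e/\gamma$ on $x^\circ$ makes it safe, so $u(x)\le\mathrm{OPT}+4e/\gamma$. Therefore
$$\max_{\mathcal K'}\hat u\le\mathrm{OPT}+4e/\gamma+e\le\hat u(x^*)+6e/\gamma,$$
and $x^*$ survives. Every survivor has $u(x)\ge\hat u(x^*)-6e/\gamma-e\ge\mathrm{OPT}-8e/\gamma$. ∎

**Proof of Theorem 1.** *Initial phase.* Estimate $y^*[\tau]$ by the observed frequency of the prefix $\tau$, divided by $\rho(\tau,x^s)$. Let $\hat y\in\mathcal Y$ be closest to this estimate in the sup norm. By Hoeffding's inequality, there is $A_0(\Gamma,\gamma)$ such that $n_0=\lceil A_0\ln(2T/\delta)\rceil$ rounds ensure
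$$\|\hat y-y^*\|_\infty\le\min\{\gamma/(8N),\ \min_\tau y^u[\tau]\}$$
with probability at least $1-\delta/(2T)$. On this event, $\bar y:=(\hat y+y^u)/2$ satisfies $y^*\le2\bar y$. Also, by (1), the estimates $x^\top U_i\hat y$ and $x^\top U_j\hat y$ have error at most $e_0$ on $\mathcal X$.

*Later phases.* Put
$$e_*:=\kappa\sqrt{\frac{H\ln(N/\delta)}T},\qquad\delta_k:=\frac\delta4\min\Big\{1,\frac{e_*^2}{e_k^2}\Big\},\qquad n_k:=\Big\lceil\frac{C_0H\kappa^2\ln(4N/\delta_k)}{e_k^2}\Big\rceil,$$
where $C_0\ge1$ is a large absolute constant. Suppose that the initial phase succeeds. By Lemmas 1 and 2, the estimates of phase $k$ then have error at most $e_k$ on $\mathcal K_k$, except with conditional probability $\delta_k$.

Let $K\ge1$ be the first index with $e_K\le e_*$. Then $n_K\ge T$, so only the estimates of phases $k<K$ are used. The total failure probability is at most $\delta/(2T)+\delta/3\le\delta$.

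*Safety.* Suppose that no phase before $k$ has failed. By Lemma 3 and induction, the elements of $\mathcal K_k$ violate the thresholds by at most $2e_{k-1}$. The strategy $q_k$ puts weight $2^{-k}=4e_{k-1}/\gamma$ on $x^s$, whose margin is $\gamma/2$. Hence $q_k$ is safe.

*Regret.* Under the same condition, each round of phase $k$ has regret at most $8e_{k-1}/\gamma+2\cdot2^{-k}=32e_k/\gamma$. This bound persists in all later rounds even if phase $k$ fails, because the sets are nested and the weight on $x^s$ decreases. Therefore
$$\mathbb ER^T\le2n_0+1+\frac{32}\gamma\Big(Te_*+\sum_{1\le k<K}(n_k+T\delta_k)e_k\Big).$$
For $1\le k<K$, the ratio $e_k/e_*$ lies in $(2^{K-1-k},2^{K-k}]$. It follows that $\sum_kT\delta_ke_k\le Te_*$ and
$$\sum_kn_ke_k\le\frac\gamma8+\frac{CH\kappa^2}{e_*}\sum_{m\ge0}2^{-m}\big(\ln(N/\delta)+m+1\big)\le\frac\gamma8+CTe_*.$$
Substituting the value of $e_*$ proves the theorem. ∎

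## B Proofs omitted from Section 5

**Proof of Lemma 4.** We thin out the sum $\Phi(\tilde x,\tilde y)\ge\kappa/2$ in five steps.

*Step 1: rare signals.* Since $\rho(\tau,\tilde x)\ge\tilde x[\sigma]\rho(\tau,x^\sigma)$, every signal with $\tilde x[\sigma]>0$ satisfies
$$\tilde x[\sigma]\sqrt{V_\sigma(\tilde x,\tilde y)}\le\sqrt{\tilde x[\sigma]}\ \Phi(x^\sigma,\tilde y)\le\kappa\sqrt{\tilde x[\sigma]}.$$
Discard the signals with $\tilde x[\sigma]<1/(16N^2)$. There are at most $N$ of them, and pass and concede contribute nothing. The remaining sum is thus at least $\kappa/4$.

*Step 2: one length.* Let $V_\sigma^h$ be the part of $V_\sigma(\tilde x,\tilde y)$ due to sequences of length $h$. The square root is subadditive, so some $h$ has $\sum_\sigma\tilde x[\sigma]\sqrt{V^h_\sigma}\ge\kappa/(4H)$.

Choose the reserve actions uniformly at random. Let $\mathcal T$ consist of all sequences of length $h$ that have $r(\tau)>0$ and do not end in a reserve action. Put $V'_\sigma:=\sum_{\tau\in\mathcal T}w_\sigma(\tau)^2/r(\tau)$. Then $V'_\sigma\le V^h_\sigma$ and $\mathbb EV'_\sigma\ge V^h_\sigma/2$, which together give $\mathbb E\sqrt{V'_\sigma}\ge\frac12\sqrt{V^h_\sigma}$. Fix a choice with $\sum_\sigma\tilde x[\sigma]\sqrt{V'_\sigma}\ge\kappa/(8H)$, and discard the signals with $V'_\sigma=0$.

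*Step 3: signs.* Let $L:=6\ell^4\ln N$. Call $\sigma$ *atomic* if some term of $V'_\sigma$ exceeds $V'_\sigma/L$, and *diffuse* otherwise. For an atomic signal, keep one such coordinate and set $s_\sigma=0$ on the others. For a diffuse signal, keep all coordinates. Give the kept coordinates independent uniform signs $s_\sigma(\tau)$. This defines $b_\sigma$ as in property 1, and
$$D_0:=\sum_\sigma\tilde x[\sigma]d_\sigma\ge\frac{\kappa}{8H\sqrt L}.$$

If $\sigma$ is diffuse and $\sigma'\ne\sigma$, then $\langle b_\sigma,b_{\sigma'}\rangle/(d_\sigma d_{\sigma'})$ is a Rademacher sum whose squared coefficients total at most $1/L$. By Hoeffding's inequality, its absolute value exceeds $\ell^{-2}$ with probability at most $2N^{-3}$. There are fewer than $N^2/2$ pairs, so we can fix signs for which this never happens.

*Step 4: overly informative signals.* Define
$$\Lambda(\tau):=\sum_\sigma\tilde x[\sigma]\frac{b_\sigma(\tau)^2}{d_\sigma},\qquad\pi'_\sigma:=\sum_{\tau\in\mathcal T}\frac{r_\sigma(\tau)}{r(\tau)}\Lambda(\tau).$$
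By the definition of $r$, we have $\sum_\sigma\tilde x[\sigma]\pi'_\sigma\le\sum_\tau\Lambda(\tau)=D_0$. The signals with $\pi'_\sigma>2d_\sigma$ therefore account for at most half of $D_0$. Discard them.

*Step 5: duplicates.* Group the remaining atomic signals that share both their infoset and their kept coordinate. Each diffuse signal forms its own group. From each group, put into $S$ one signal $\sigma$ with the largest $d_\sigma$, and set
$$\lambda_\sigma:=\sum_{\sigma'\text{ in the group}}\tilde x[\sigma']\,d_{\sigma'}/d_\sigma.$$
This weight lies between $\tilde x[\sigma]$ and the total mass of the group, which proves property 2. Atomic signals of $S$ at the same infoset have disjoint supports, so Step 3 gives property 3.

The merging preserves the contribution of each group to $D_0$ and to every $\Lambda(\tau)$. Hence $\pi_\sigma\le\pi'_\sigma\le2d_\sigma$ on $S$, and $D\ge D_0/2$. These are properties 4 and 5. ∎

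**Proof of Lemma 5.** Until the last paragraph, constants do not depend on $\eta$. For $a\ge0$, the standard tail estimates are $\bar F(a)\asymp e^{-a^2/2}/(1+a)$ and $\psi(a)\asymp e^{-a^2/2}/(1+a)^2$. For $a\ge2$ and $|s|\le3$, they give
$$\psi(a+s/a)\asymp\psi(a)\asymp\bar F(a)/a.\tag{2}$$
The Gaussian hazard rate is increasing, and its value at $a\ge2$ is at most $2a$. Hence
$$\bar F(a-s)\le e^{2as}\bar F(a)\qquad(a\ge2,\ s\ge0).\tag{3}$$
Let $g_\sigma:=d_\sigma\psi(a_\sigma)$. By (2), $g_\sigma\asymp\eta\lambda_\sigma d_\sigma/a_\sigma$, so $G\ge c\eta D/\ell$. It suffices to prove $\Delta\ge cG$, and we may assume $\Delta\le G$.

*Step 1: an informed agent gains almost $G$.* Take distinct $\sigma,\sigma'\in S$ at the same infoset. The standard normals $Y_\sigma,Y_{\sigma'}$ have correlation $\varrho$ with $|\varrho|\le\ell^{-2}$. For $z\ge0$,
$$\mathbb P(Y_{\sigma'}>a_{\sigma'}\mid Y_\sigma=z)\le2\bar F(a_{\sigma'}-|\varrho|z)\le2\eta\lambda_{\sigma'}e^{2z/\ell}.$$
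The factor $2$ covers the case $a_{\sigma'}<|\varrho|z$, and the second inequality uses (3). By a Gaussian shift and (2),
$$\mathbb E\big[[Y_\sigma-a_\sigma]_+e^{2Y_\sigma/\ell}\big]=e^{2/\ell^2}\psi(a_\sigma-2/\ell)\le C\psi(a_\sigma).$$
An informed agent can play a signal whenever it is the only profitable one at its infoset, and pass otherwise. Thus
$$f^*\ge\sum_{\sigma\in S}d_\sigma[Y_\sigma-a_\sigma]_+\Big(1-\sum_{\sigma'}\mathbb 1\{Y_{\sigma'}>a_{\sigma'}\}\Big),$$
where $\sigma'$ ranges over the other signals of $S$ at the infoset of $\sigma$. Taking expectations and using property 2,
$$\mathbb Ef^*\ge(1-C\eta)G.\tag{4}$$

*Step 2: small regret limits exploration.* For $\sigma\in S$,
$$x^t[\sigma]d_\sigma(Y_\sigma-a_\sigma)\le d_\sigma[Y_\sigma-a_\sigma+1/a_\sigma]_+-x^t[\sigma]d_\sigma/\ell.$$
Since $f^*\ge0$ and $\Delta\le G$, summing and using (2) gives
$$-G\le\frac1T\sum_t\mathbb Ef(x^t)\le CG-\frac1\ell\sum_{\sigma\in S}\bar x[\sigma]d_\sigma.$$
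Property 4 and the hypothesis on the signals outside $S$ now yield
$$\sum_{\sigma\text{ signal}}\bar x[\sigma]\pi_\sigma\le C\ell G.\tag{5}$$

*Step 3: most signals remain unresolved.* Fix a round $t$. Condition on the algorithm's randomness and on all earlier plays in full, including the sampled sequences and the values $\theta_\tau+\xi$. The likelihood depends on $Z$ only through these Gaussian observations. Hence, if $\tau$ has been sampled $n_\tau$ times, the $Z_\tau$ are conditionally independent normals with variances $(1+n_\tau\varepsilon^2/r(\tau))^{-1}$.

So $Y_\sigma$ is conditionally normal, with some mean $m_\sigma$ and variance $1-Q_\sigma$, where
$$0\le Q_\sigma\le\sum_{\tau\in\mathcal T}\frac{b_\sigma(\tau)^2}{d_\sigma^2}\cdot\frac{n_\tau\varepsilon^2}{r(\tau)}.$$
The law of total variance gives $\mathbb Em_\sigma^2=\mathbb EQ_\sigma$.

The human's first $h-1$ moves are unperturbed. Thus a play of $x$ samples $\tau$ with probability $\sum_\sigma x[\sigma]r_\sigma(\tau)$, and $\mathbb En_\tau\le T\sum_\sigma\bar x[\sigma]r_\sigma(\tau)$. By the definition of $\pi$ and (5),
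$$\sum_{\sigma\in S}\lambda_\sigma d_\sigma\,\mathbb EQ_\sigma\le T\varepsilon^2\sum_{\sigma\text{ signal}}\bar x[\sigma]\pi_\sigma\le CG/\ell.$$
Let $\mathcal B_\sigma$ be the event that $Q_\sigma>a_\sigma^{-2}$ or $|m_\sigma|>1/a_\sigma$. Markov's inequality gives $\mathbb P(\mathcal B_\sigma)\le2a_\sigma^2\,\mathbb EQ_\sigma$. Consequently,
$$\sum_{\sigma\in S}g_\sigma\mathbb P(\mathcal B_\sigma)\le C\eta\ell\sum_{\sigma\in S}\lambda_\sigma d_\sigma\,\mathbb EQ_\sigma\le C\eta G.\tag{6}$$

*Step 4: the gain of an unresolved signal is lost.* Fix $\sigma\in S$ and drop the subscript. Outside $\mathcal B$ we have $m<a$, $Q\le1/4$, and
$$\frac{a-m}{\sqrt{1-Q}}\le(a+1/a)(1+a^{-2})\le a+3/a.$$
There, the conditional expectation of $[Y-a]_+$ is $\sqrt{1-Q}\,\psi\big((a-m)/\sqrt{1-Q}\big)$. By (2), this is at least $c_1\psi(a)$ for an absolute $c_1>0$.

The strategy $x^t$ is determined by the conditioning, so Jensen's inequality gives
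$$\mathbb E\big[x^t[\sigma](Y-a)\big]=\mathbb E\big[x^t[\sigma](m-a)\big]\le\mathbb E\big[\mathbb 1_{\mathcal B}[Y-a]_+\big]\le\psi(a)\big(1-c_1+c_1\mathbb P(\mathcal B)\big).$$
Multiplying by $d_\sigma$, summing, and using (6), we obtain $\mathbb Ef(x^t)\le(1-c_1+C\eta)G$. With (4), this gives $\Delta\ge(c_1-C\eta)G$. Choosing $\eta$ small enough completes the proof. ∎

**Proof of Theorem 2.** Asymptotic notation refers to $T\to\infty$ with $\Gamma,\gamma$ fixed, uniformly over algorithms. The objects $S,D,G,\pi$ do not depend on $T$. We bound the regret averaged over $Z$, which suffices.

*Step 1: realizing $f$ by payoffs.* Let $P_\sigma>0$ be the chance probability of reaching the infoset of $\sigma$, and let $\omega:=\varepsilon/(4\sqrt{2\pi})$. Extend $s_\sigma$ by zero outside $\mathcal T$. At a leaf $z$ with sequences $(\sigma,\tau)$ and $\sigma\in S$, put
$$\mu(z):=\frac{s_\sigma(\tau)}4-\frac1{P_\sigma}\Big(\frac18\sum_{\tau'\in\mathcal T}s_\sigma(\tau')w_\sigma(\tau')+\omega d_\sigma a_\sigma\Big).$$
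At all other leaves, put $\mu(z):=0$. Since $\sum_\tau w_\sigma(\tau)\le P_\sigma$, we have $|\mu(z)|\le1/2$ for large $T$. The expectation of $\mu$ when $x$ is played against $y^*$ is
$$\mu(x)=\sum_{\sigma\in S}x[\sigma]\Big(\frac14\sum_{\tau\in\mathcal T}s_\sigma(\tau)w_\sigma(\tau)\big(F(\theta_\tau)-\tfrac12\big)-\omega d_\sigma a_\sigma\Big).$$
Since $|F(\theta)-\frac12-\theta/\sqrt{2\pi}|\le|\theta|^3$, property 1 gives
$$\mathbb E\sup_x|\mu(x)-\omega f(x)|=O(T^{-3/2}).\tag{7}$$
Let $\mu^*:=\max_x\mu(x)\ge0$. It is attained by a strategy that uses only pass and signals in $S$. By (7), $\mathbb E\mu^*=O(T^{-1/2})$.

*Step 2: the instance.* Let $\zeta:=T^{-1/3}$, $\alpha:=0$ and $\beta:=2\gamma$. The payoffs are as follows.

| Agent's action | Agent's payoff | Human's payoff |
|---|---|---|
| concede | $0$ | $\gamma$ |
| pass, or a signal in $S$ | $1$ | $\mu(z)-\zeta$ |
| a signal outside $S$ | $0$ | $-\zeta$ |

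The strategy $x^\circ$ that always concedes has margin $\gamma$. If $\chi(x)$ is the probability of conceding, then
$$v(x)=(\gamma+\zeta)\chi(x)-\zeta+\mu(x),\qquad u(x)=1-\chi(x)-\sum_{\text{signals }\sigma\notin S}P_\sigma x[\sigma].$$

By Markov's inequality, the event $\mathcal E:=\{\mu^*\le\zeta\}$ has probability $1-o(1)$. On $\mathcal E$, mix the maximizer of $\mu$ with $x^\circ$, giving $x^\circ$ the weight
$$\chi^*:=\frac{\zeta-\mu^*}{\gamma+\zeta-\mu^*}\le\frac{\zeta-\mu^*}{\gamma+\zeta}+\frac{\zeta^2}{\gamma^2}.$$
The mixture has $v=0$, so $\mathrm{OPT}\ge1-\chi^*$. On the other hand, every safe $x$ has $\chi(x)\ge(\zeta-\mu(x))/(\gamma+\zeta)$. Let $\mathcal E_t$ be the event that $\mathcal E$ holds and $x^t$ is safe. We conclude that
$$[\mathrm{OPT}-u(x^t)]_+\ge\mathbb 1_{\mathcal E_t}\frac{\mu^*-\mu(x^t)}{\gamma+\zeta}-\frac{\zeta^2}{\gamma^2}.\tag{8}$$

*Step 3: applying Lemma 5.* We may assume $\mathbb ER^T\le T^{2/3}$, since otherwise the theorem holds for large $T$. We always have $\mathrm{OPT}\ge0$, and $\chi^*\le\zeta/\gamma$ on $\mathcal E$. Therefore
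$$\sum_{\text{signals }\sigma\notin S}P_\sigma\bar x[\sigma]\le\frac{\mathbb ER^T}T+\mathbb E[1-\mathrm{OPT}]=o(1).$$
The hypothesis of Lemma 5 thus holds for large $T$, and $\Delta\ge cD/\ell$.

*Step 4: unsafe rounds.* We have $\mathbb P(\mathcal E_t^c)\le\delta+o(1)$ and
$$0\le f^*-f(x^t)\le\sum_{\sigma\in S}d_\sigma|Y_\sigma-a_\sigma|.$$
By property 2, the right side has $L^2$ norm at most $(1+\ell)\sum_\sigma d_\sigma\le32\ell N^2D$. Cauchy–Schwarz gives
$$\frac1T\sum_t\mathbb E\big[\mathbb 1_{\mathcal E_t}(f^*-f(x^t))\big]\ge\frac{cD}\ell-32\ell N^2D\sqrt{\delta+o(1)}.$$
Since $\ell^2\asymp\ln N\le\sqrt N$, this is at least $cD/(2\ell)$ when $T$ is large and $\delta$ is at most a small enough multiple of $N^{-5}$. Combining it with (7), (8) and $T\zeta^2=o(\sqrt T)$,
$$\mathbb ER^T\ge\frac{c\,T\omega D}{\gamma\ell}-o(\sqrt T)\ge\frac{cD\sqrt T}{\gamma\ell^2}\ge\frac{c\,\kappa\sqrt T}{\gamma H\ln^{5/2}N}.$$
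The last step uses property 5.

*Step 5: the unconstrained instance.* Give the human payoff $0$ everywhere, with $[\alpha,\beta]=[-1,1]$. Give the agent $-1/2$ after a signal outside $S$, and $\mu(z)$ at all other leaves. The regret of $x$ is
$$\mu^*-\mu(x)+\frac12\sum_{\text{signals }\sigma\notin S}P_\sigma x[\sigma].$$
As before, either $\mathbb ER^T>T^{2/3}$ or Lemma 5 applies. In the latter case, (7) gives $\mathbb ER^T\ge T\omega\Delta-o(1)$, which is the claimed bound. ∎

## C Proofs omitted from Section 6

**Proof of Proposition 1.** (a) Let $m_\sigma:=\sum_{\tau\ne\varnothing}y[\tau]M[\sigma,\tau]$, so that $\sum_\sigma x[\sigma]m_\sigma\le1$. By Cauchy–Schwarz,
$$\Phi(x,y)^2\le\sum_{\sigma:\,x[\sigma]m_\sigma>0}\ \sum_{\tau\ne\varnothing}\frac{y[\tau]M[\sigma,\tau]}{m_\sigma}\cdot\frac{x[\sigma]M[\sigma,\tau]}{\rho(\tau,x)}.$$
The first factor sums to $1$ over $\tau$. By (1), the second sums to at most $1$ over $\sigma$. Bounding either factor by $1$ gives the two inequalities.

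(b) Let $P(a,b)$ be the probability that the agent holds card $a$ and the human holds card $b$. Fix a public leaf along whose path the human moves. Let $p$ be the product of its public chance probabilities, and let $x_a,y_b$ be the realization probabilities of the two players along it.

The quantity $\sqrt{V_\sigma}$ is a weighted Euclidean norm of the row $M[\sigma,\cdot]$. By the triangle inequality and (1), $\Phi$ is at most the sum, over such leaves, of
$$\sqrt p\sum_{a:\,x_a>0}x_a\Big(\sum_b\frac{y_bP(a,b)^2}{\sum_{a'}x_{a'}P(a',b)}\Big)^{1/2}.\tag{9}$$
For independent cards, (9) equals $\sqrt{p\,\mathbb E[x_a]\,\mathbb E[y_b]}$, the square root of the probability of the leaf. These terms sum to at most $\sqrt B$.

For a shared deck of $n\ge2$ cards, let $X:=\sum_ax_a\le n$. Then (9) is at most
$$\sum_{a:\,x_a>0}x_a\Big(\frac1{n(n-1)}\sum_{b\ne a}\frac1{X-x_b}\Big)^{1/2}.$$
Let $b^*$ maximize $x_b$. All other $b$ have $X-x_b\ge X/2$, and together they contribute at most $\sqrt{2X/n}\le\sqrt2$. The term $b^*$ contributes at most $\sqrt{(X-x_{b^*})/(n(n-1))}\le1/\sqrt2$. So each leaf contributes less than $2.2$.

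(c) Every card $a$ has $\sum_bP(a,b)^2=E/n^3$, where $E:=1+\nu^2(n-1)$. For a bet $k$, let $X_k:=\sum_ax[a,k]$, so that $\sum_kX_k\le n$. Each infoset of the human that follows $k$ has $\rho\ge X_k/(2n^2)$. Thus $V_{(a,k)}\le2E/(nX_k)$, and
$$\Phi\le\sum_k\sqrt{2EX_k/n}\le\sqrt{2BE}.$$
Conversely, betting uniformly gives $\rho=1/(nB)$, hence $V_{(a,k)}=BE/n^2$ and $\Phi=\sqrt{BE}$. ∎

**Proof of Proposition 2.** Let $[\alpha,\beta]=[0,2\gamma]$. The payoffs of the agent and the human are $(0,0)$ after pass and $(0,\gamma)$ after concede. After play, they are $(1,\pm1)$, according to the human's choice. Consider the human with $\theta=0$, for whom $\mathrm{OPT}=1$, and put $\epsilon:=\frac14\sqrt{n/T}\le\gamma/4$.

Fix a round, and let $l_J$ be the lower endpoint of the interval at $J$. In expectation, $J$ is visited at most $T/n$ times. Changing $\theta_J$ alone to $-\epsilon$ therefore changes the law of the history by at most $T\epsilon^2/n=1/16$ in relative entropy. By Pinsker's inequality, the change in total variation is less than $1/4$. Under the changed human, $l_J\le-\epsilon$ with probability at least $3/4$. Under $\theta=0$, this event thus has probability at least $1/2$.

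Let $\mathcal A$ be the event that all intervals contain $0$, and let $W$ be the fraction of infosets with $l_J\le-\epsilon$. Since $\mathbb P(\mathcal A)\ge3/4$, we have $\mathbb E[\mathbb 1_{\mathcal A}W]\ge1/4$.

Let $p$ be the probability of play. On $\mathcal A$, safety against the vector of lower endpoints requires $\gamma(1-p)\ge p\epsilon W$. The regret of the round is then $1-p\ge\epsilon W/(2\gamma)$. Taking expectations and summing over the rounds gives $\mathbb ER^T\ge T\epsilon/(8\gamma)=\sqrt{nT}/(32\gamma)$. ∎
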